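# A Covering Proof of Oettli's Decomposition Theorem for Saddle Points

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In a decomposition method for saddle points, a master program proposes a point $\zeta^n$, and a subprogram answers with an auxiliary point $z^n$ which all later master programs must take into account. Oettli [12, Theorem 1] proved convergence for a regularized scheme of this kind, which contains methods of Dantzig [4] and Auslender [3]. The function is continuous and quasi-convex-concave, and it is subject to the compactness and regularity hypotheses (H1)–(H3) recalled below. The conclusion is that the iterates have cluster points, that these are saddle points, and that the optimal values $\tau_n$ of the subprograms tend to zero.

We give a simpler proof of this theorem under the same hypotheses. The pairs $(z^n,\zeta^n)$ with $\tau_n\le-\varepsilon$ are covered by finitely many rectangles, none of which the method can visit twice. This gives $\tau_n\to0$ at once, and the assertion about cluster points follows. The later Theorems 2 and 3 of [12] concern a different algorithm and are not treated here.

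Earlier proofs for such methods follow two main patterns. In [12] one extracts a subsequence along which both $z^n$ and $\zeta^n$ converge, takes two successive limits in the master inequalities and a third in the subprogram, and then returns to deal with $\tau_n$. The proofs for the double and multiple oracle algorithms in continuous games [1, 9] run along the same lines. The second pattern, which is the closest to ours, comes from the cutting plane method of Kelley [7]; see Mutapcic and Boyd [11]. There a Lipschitz estimate shows that bad iterates keep a fixed distance from each other, and a packing argument limits their number. In the present setting one would have to replace the Lipschitz estimate by uniform continuity. Our proof needs neither subsequences nor estimates of distances.

The counting device we use is the fooling set argument of communication complexity [10]. We know of no earlier application of it to decomposition methods, although a related triangular pattern of inequalities underlies the iteration bounds of [2].

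That the master programs are solvable is deduced in [12] from Sion's minimax theorem [13]. To keep the paper self-contained we prove it directly in Section 2, by the level set method of Joó [6] (see also [5, 8]). The convergence proof in Section 3 is independent of that argument.

## 2. Preliminaries

The first hypothesis fixes the setting.

**(H1)** $X$ and $Y$ are nonempty closed convex subsets of normed linear spaces. The function $\varphi:X\times Y\to\mathbb R$ is continuous and quasi-convex-concave, that is, all sets $\{x\mid\varphi(x,y)\le\alpha\}$ and $\{y\mid\varphi(x,y)\ge\alpha\}$ are convex.

Put $Z:=X\times Y$. For $z=(x,y)$ and $\zeta=(\xi,\eta)$ in $Z$ let

$$\Phi(z,\zeta):=\varphi(x,\eta)-\varphi(\xi,y).$$

This function is continuous and vanishes for $z=\zeta$. The saddle points of $\varphi$ are the points $\zeta^*\in Z$ with

$$\Phi(z,\zeta^*)\ge0\quad\forall z\in Z.\tag{1}$$

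The set $Z$ need not be compact. We ask only for the following.

**(H2)** A nonempty finite set $Z^0\subset Z$ is given for which
$$S:=\{\zeta\in Z\mid\Phi(z,\zeta)\ge0\ \ \forall z\in Z^0\}$$
is compact.

The next lemma serves only to show that the method can be carried out.

**Lemma 1.** Assume (H1) and (H2), and let $\Omega$ be a closed convex product set with $Z^0\subset\Omega\subset Z$. Then some $\zeta\in\Omega$ satisfies $\Phi(z,\zeta)\ge0$ for all $z\in\Omega$.

**Proof.** It suffices to satisfy these inequalities for all $z$ in a finite set $F$ with $Z^0\subset F\subset\Omega$, because the corresponding solution sets are then closed subsets of $S$ with the finite intersection property.

Let $P\subset X$ and $Q\subset Y$ be the convex hulls of the two projections of $F$. They are compact, and $P\times Q\subset\Omega$. Let $\eta$ maximize the upper semicontinuous function $\min_{x\in P}\varphi(x,\cdot)$ over $Q$, and let $v$ be the maximum. The sets

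$$C(y):=\{x\in P\mid\varphi(x,y)\le v\},\qquad y\in Q,$$

are nonempty, compact and convex. We claim: *if a compact convex set $D\subset P$ meets every $C(y)$, then so does $D\cap C(a)$, for each $a\in Q$.*

Let $b\in Q$. Quasiconcavity gives $C(y)\subset C(a)\cup C(b)$ for all $y$ in the segment $[a,b]$. This segment is therefore the union of the two sets

$$T_c:=\{y\in[a,b]\mid D\cap C(c)\cap C(y)\ne\emptyset\},\qquad c=a,b.$$

The set $T_c$ contains $c$. It is closed, being a projection of the compact set $\{(x,y)\in(D\cap C(c))\times[a,b]\mid\varphi(x,y)\le v\}$. As $[a,b]$ is connected, there is some $y\in T_a\cap T_b$. The convex set $D\cap C(y)$ is covered by the closed sets $C(a)$ and $C(b)$ and meets both. Being connected, it meets their intersection. This proves the claim.

Starting from $D=P$, apply the claim successively to the second components of the points of $F$. We obtain $\xi\in P$ with

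$$\varphi(\xi,y)\le v\le\varphi(x,\eta)\quad\forall(x,y)\in F,$$

so $\zeta=(\xi,\eta)$ is as required. q.e.d.

## 3. Decomposition Principle

The subprograms are regularized by a function $H$, on which we impose the conditions of [12].

**(H3)**

a) $H:Z\times Z\to[0,+\infty]$ is lower semicontinuous and vanishes on the diagonal.

b) The function $g(\zeta):=\inf_{z\in Z}(\Phi+H)(z,\zeta)$ is upper semicontinuous on $Z$.

c) Every $\zeta\in Z$ with $g(\zeta)\ge0$ solves (1).

d) There is a compact set $K\subset Z$ such that $\zeta\in S$ and $(\Phi+H)(z,\zeta)\le0$ imply $z\in K$.

**The decomposition method**

For $n=1,2,\dots$ take any set $Z^n$ and any closed convex product set $\Omega^n$ with

$$Z^0\cup\{z^1,\dots,z^{n-1}\}\subset Z^n\subset\Omega^n\subset Z.$$

*Master program:* find $\zeta^n\in\Omega^n$ with $\Phi(z,\zeta^n)\ge0$ for all $z\in Z^n$.

*Subprogram:* find a minimizer $z^n$ of $(\Phi+H)(\cdot,\zeta^n)$ over $Z$, and put $\tau_n:=(\Phi+H)(z^n,\zeta^n)$.

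The master program is solvable by Lemma 1, and its solutions lie in $S$ because $Z^0\subset Z^n$. The level set $\{z\in Z\mid(\Phi+H)(z,\zeta^n)\le0\}$ contains $\zeta^n$ and is a closed subset of $K$. By lower semicontinuity the subprogram is therefore solvable, and its solutions lie in this level set. Since $H\ge0$, every run of the method satisfies

$$(z^n,\zeta^n)\in K\times S,\tag{2}$$

$$\Phi(z^k,\zeta^n)\ge0\quad\text{for }k<n,\tag{3}$$

$$\Phi(z^n,\zeta^n)\le\tau_n=g(\zeta^n)\le0.\tag{4}$$

**Theorem 1** (Oettli). Under (H1), (H2) and (H3), every run of the method has $\lim_{n\to\infty}\tau_n=0$. The sequence $\{\zeta^n\}$ possesses cluster points, and each of them solves (1).

**Proof.** Fix $\varepsilon>0$. Since $\Phi$ is continuous, the set

$$B_\varepsilon:=\{(z,\zeta)\in K\times S\mid\Phi(z,\zeta)\le-\varepsilon\}$$

is compact, and each of its points lies in an open rectangle $U\times V\subset Z\times Z$ on which $\Phi<0$. Finitely many of these rectangles cover $B_\varepsilon$.

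None of them contains both $(z^k,\zeta^k)$ and $(z^n,\zeta^n)$ with $k<n$, for it would then contain $(z^k,\zeta^n)$, contrary to (3). So $(z^n,\zeta^n)\in B_\varepsilon$ for only finitely many $n$, and for all other $n$ we get from (2) and (4)

$$-\varepsilon<\tau_n=g(\zeta^n)\le0.$$

Hence $\tau_n\to0$. Cluster points of $\{\zeta^n\}$ exist because $S$ is compact. They lie in every set $\{\zeta\mid g(\zeta)\ge-\varepsilon\}$, as these sets are closed by (H3)b). By (H3)c) they solve (1). q.e.d.

**Remark.** The proof also counts iterations. Let $N(\varepsilon)$ be the least number of rectangles, open or not, which cover $B_\varepsilon$ and on which $\Phi<0$. Then $\tau_n\le-\varepsilon$ holds for at most $N(\varepsilon)$ indices. Thus the stopping test $\tau_n>-\varepsilon$ is met within $N(\varepsilon)+1$ iterations, whatever choices are made during the run.

**Example.** Suppose that the functions $\Phi(z,\cdot)$, $z\in K$, have a common Lipschitz constant $L>0$ on $S$. For a set $V\subset S$ of diameter less than $\varepsilon/L$ let

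$$U:=\{z\in K\mid(z,\zeta)\in B_\varepsilon\text{ for some }\zeta\in V\}.$$

Then $\Phi<0$ on $U\times V$, and this rectangle contains $B_\varepsilon\cap(K\times V)$. Hence $N(\varepsilon)$ is at most the number of such sets $V$ needed to cover $S$. In this way one recovers a bound of the type given in [11].

## 4. Variants

Besides (H3)b) and c), the proof of Theorem 1 used only the relations (2)–(4), the continuity of $\Phi$, and the compactness of $K$ and $S$. It therefore applies to other versions of the method.

**Huard's method.** This variant receives a proof of its own in [12]. Assume (H1) with $Z$ compact, so that (H2) holds for any nonempty finite $Z^0$, and take $Z^n=\Omega^n$. Let $H$ be real-valued and continuous. Let it satisfy (H3), except that in place of $H\ge0$ we require, for all $a,\zeta\in Z$,

$$\Phi(\cdot,\zeta)\ge0\text{ on }[\zeta,a]\quad\Longrightarrow\quad(\Phi+H)(\cdot,\zeta)\ge0\text{ on }[\zeta,a].\tag{5}$$

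Then the conclusions of Theorem 1 remain valid.

Indeed, for $k<n$ the segment $[\zeta^n,z^k]$ lies in $Z^n$, so (5) gives $(\Phi+H)(z^k,\zeta^n)\ge0$. Thus (2)–(4) hold with the continuous function $\Phi+H$ in place of $\Phi$ and with $Z$ in place of $K$ and $S$, while $g$ and $\tau_n$ are unchanged. The proof of Theorem 1 applies. q.e.d.

**Inexact programs.** Assume (H1)–(H3). Let points $(z^n,\zeta^n)\in K\times S$ and numbers $0\le\delta_n\to0$ satisfy

$$\Phi(z^k,\zeta^n)\ge-\delta_n\quad(k<n),\qquad\tau_n:=(\Phi+H)(z^n,\zeta^n)\le g(\zeta^n)+\delta_n.$$

Again the conclusions of Theorem 1 hold.

To see this, cover $B_\varepsilon$ by finitely many open rectangles on which $\Phi<-\varepsilon/2$, and disregard the finitely many indices with $\delta_n>\varepsilon/2$. Each rectangle is visited at most once by the remaining pairs. Since $g\le0$, we obtain $-\varepsilon<\tau_n\le\delta_n$ and $g(\zeta^n)>-2\varepsilon$ for all large $n$, and we conclude as before. q.e.d.

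## 5. Extension to equilibrium problems

Let $Z=\prod_{i\in I}Z_i$ be a finite product of nonempty compact spaces, and let the loss functions $f_i:Z\to\mathbb R$ be continuous. Write $\zeta_{\sim i}$ for the components of $\zeta$ other than the $i$-th, and put

$$\Phi(z,\zeta):=\sum_{i\in I}\bigl(f_i(z_i,\zeta_{\sim i})-f_i(\zeta)\bigr).$$

The solutions of (1) are now the Nash equilibria. The procedure of [12, Section 6] produces points $\zeta^n,z^n\in Z$ such that, for every $i\in I$,

$$f_i(\zeta^n)\le f_i(z_i^k,\zeta^n_{\sim i})\quad(k<n),\qquad z_i^n\text{ minimizes }f_i(\cdot,\zeta^n_{\sim i})\text{ over }Z_i.$$

For any such sequences, (2)–(4) hold with $H=0$ and $K=S=Z$. Condition (H3)c) is trivial, and (H3)b) holds because $g$ is an infimum of continuous functions. The proof of Theorem 1 thus shows that $\tau_n\to0$ and that every cluster point of $\{\zeta^n\}$ is an equilibrium.

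Here we have assumed that the points $\zeta^n$ can be found, since Lemma 1 covers only saddle problems. In [12] their existence is ensured by convexity assumptions, which the convergence argument does not need.
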